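# The Regularity Threshold for Observability of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network is observable if its pseudo-orbits are traced by true orbits. We prove that there is a single sigmoid, Hölder continuous of every exponent below 1, for which almost every network of every architecture is observable. For each $n\times n$ weight matrix the exceptional biases have Hausdorff dimension at most $n-1$. Such sigmoids are generic in their regularity class, yet no sigmoid that is Lipschitz on even one interval has this property. For a generic continuous sigmoid, almost all higher-order networks are observable as well.

## 1 INTRODUCTION

A simulation of a recurrent network makes a small error at each step. Its output remains meaningful for all time if some exact trajectory stays close to it. Garzon and Botelho (1994) proposed this requirement, known in dynamics as shadowing, as a notion of observability for neural networks, and asserted that analog networks satisfy it with negligible exceptions. They asked whether the same is true of higher-order networks, and whether observability can be imposed without degrading a solution.

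Their argument for sigmoids conjugates the network to a contraction, which is impossible once there are two fixed points. The underlying question is nevertheless a good one: *is there an activation function with which one can wire any network, choose its parameters at random, and trust the simulation?*

Shadowing is generic in the uniform topology among homeomorphisms of manifolds (Pilyugin and Plamenevskaya, 1999; Guihéneuf and Lefeuvre, 2018) and among continuous maps (Kościelniak et al., 2014). These theorems perturb the whole map freely, so they do not apply to networks of a given size, and they say nothing about almost every member of a family. For tent maps, shadowing holds at almost every parameter (Coven, Kan and Yorke, 1988). In higher dimensions there are $C^1$-open sets of maps without it (Bonatti, Díaz and Turcat, 2000; Yuan and Yorke, 2000). Garzon and Botelho (1999) studied the related problem of approximating the orbits of a given map by those of a network.

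We show that the answer is yes, and determine on the Hölder scale how regular the activation can be. Every exponent below 1 is attainable, and exponent 1 is not. The difficulty on the positive side is that one monotone function of one variable must serve all cells, all dimensions and all weight matrices, including degenerate ones. On the negative side, a Lipschitz activation may be constant on a dense open set, so the expansion used in the smooth counterexamples is unavailable.

Section 2 states the results. Section 3 treats ordinary networks, section 4 treats higher-order ones, and section 5 lists what remains open.

## 2 DEFINITIONS AND MAIN RESULTS

Let $I=[0,1]$. We write $|\cdot|$ for the maximum norm and its operator norm. Superscripts index sequences of vectors and subscripts index their components.

A *$\delta$-pseudo-orbit* of a continuous map $T:I^n\to I^n$ is a sequence $(x^t)_{t\ge0}$ in $I^n$ with $|T(x^t)-x^{t+1}|\le\delta$. It is *$\eta$-traced* by a sequence $(z^t)$ if $|x^t-z^t|\le\eta$ for all $t$.

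**Definition 2.1** *The map $T$ is observable if for each $\eta>0$ there is $\delta>0$ such that every $\delta$-pseudo-orbit is $\eta$-traced by an orbit of $T$.*

*It is $\eta$-robust if there is $\delta>0$ such that, for every continuous $T':I^n\to I^n$ within $\delta$ of $T$, every $\delta$-pseudo-orbit of $T$ is $\eta$-traced by an orbit of $T'$. It is robustly observable if it is $\eta$-robust for every $\eta>0$.*

Robust observability implies observability. It also says that an accurate continuous implementation loses no orbit of the ideal network. It is a form of bi-shadowing (Diamond et al., 2012; Meddaugh and Stephens, 2026). Being $\eta$-robust is an open condition: if $\delta$ works for $T$, then $\delta/2$ works for every map within $\delta/2$ of $T$.

An *activation* is a continuous nondecreasing function $\sigma:\mathbf R\to I$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. A *sigmoid* is a strictly increasing activation. The network with weights $W$ and biases $b$ is
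$$T(x)=\sigma(Wx+b),\qquad x\in I^n, \tag{1}$$
where $\sigma$ acts on each component. An *architecture* specifies $n$ and the entries of $W$ that must vanish. Its parameters are the remaining entries and $b$.

Let $\mathcal M$ be the space of activations with the uniform metric. For $0<\alpha<1$ put
$$\|f\|_\alpha=\sup|f|+\sup_{u\ne v}\frac{|f(u)-f(v)|}{|u-v|^\alpha}.$$
Let $\mathcal M_{1-}$ consist of the activations for which all these norms are finite, with the topology they define. Both spaces are completely metrizable, so their residual subsets are dense. Lipschitz activations are dense in both, by mollification and interpolation between exponents.

**Theorem 2.1** *There is a residual set of sigmoids $\sigma\in\mathcal M_{1-}$ with the following property. For every $n$ and every $n\times n$ matrix $W$, the network (1) is robustly observable for all $b$ outside a set of Hausdorff dimension at most $n-1$. In particular, in every architecture Lebesgue almost every network is observable.*

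Such sigmoids approximate the logistic function as closely as we like, in any of the norms $\|\cdot\|_\alpha$. By the next theorem, none of them is Lipschitz on any interval.

**Theorem 2.2** *Suppose an activation $\sigma$ is Lipschitz and nonconstant on some open interval. Then some architecture has a nonempty open set of parameters for which the network is not observable. If $\sigma$ is $C^1$ on $\mathbf R$, the architecture can be taken fully connected.*

The last result allows arbitrary smooth net inputs, including those of higher-order and sigma-pi units.

**Theorem 2.3** *There is a residual set of sigmoids $\sigma\in\mathcal M$ such that, for every $n$ and every $C^\infty$ map $P:\mathbf R^n\to\mathbf R^n$, the map $x\mapsto\sigma(P(x)+b)$ of $I^n$ is robustly observable for almost every $b$.*

## 3 FIRST-ORDER NETWORKS

### 3.1 STAIRCASE ACTIVATION FUNCTIONS

We approximate a Lipschitz activation by a staircase whose $m$ ramps all have slope $K$. Creating hyperbolicity by steep pieces in general position is an old idea (Shub and Sullivan, 1975; Aubry and Abramovici, 1990). Here Hölder regularity limits $K$ to a small power of $m$, and general position over one step is then too much to ask. We work instead with windows of many steps. An error in a window can be cancelled by a smaller change at its start, unless the bias lies in a very thin slab.

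Fix $n$, $R\ge1$, $\eta,\alpha\in(0,1)$, and an integer $L$ with
$$L(1-\alpha)\eta>2n. \tag{2}$$

A *mask* is a diagonal matrix with entries $0$ and $1$. A *pattern* consists of an integer $1\le p\le L$ and masks $E,A_k,B_k$ for $0\le k<p+L$. Given $W$, a pattern and $v\in\mathbf R^n$, consider the linear system
$$E\zeta^0=0,\qquad B_kW\zeta^k=0,\qquad \zeta^{k+1}=A_kW\zeta^k+\mathbf 1_{\{k+1=p\}}v,\qquad \zeta^{p+L}=0. \tag{3}$$

**Lemma 3.1** *For each $W$ there is an integer $\Gamma\ge1$ such that every pattern is of one of two kinds.*

*Solvable: for every $v$, (3) has a solution, depending linearly on $v$, with $|\zeta^k|\le\Gamma|v|$.*

*Obstructed: there are vectors $q^0,\dots,q^{p+L}$ and $\mu^k,a^k$ $(0\le k<p+L)$, all of norm at most $\Gamma$, such that*
$$\mu^k=B_k\mu^k,\qquad a^k=A_kq^{k+1}+\mu^k,\qquad q^k=W^{\mathsf T}a^k,\qquad q^0=Eq^0, \tag{4}$$
*and the first nonzero $a^k$ has index $k\le p$ and norm $1$.*

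PROOF. If (3) is solvable for all $v$, choose solutions for a basis and extend linearly. Otherwise, some linear combination of its equations eliminates every $\zeta^k$ but not $v$. Let $q^{k+1}$ multiply $A_kW\zeta^k-\zeta^{k+1}$, and let $\mu^k=B_k\mu^k$ multiply $B_kW\zeta^k$. Define $a^k$ and $q^0$ as in (4).

The coefficient of $\zeta^k$ gives $q^k=W^{\mathsf T}a^k$ for $0<k<p+L$, and that of $\zeta^0$ gives $q^0=Eq^0$. Since $v$ is not eliminated, $q^p\ne0$, and hence $a^p\ne0$. Now normalize. There are finitely many patterns, so one $\Gamma$ bounds all these choices. $\square$

We say that $W$ *admits* $\Gamma$. Note that the lemma does not involve the slope $K$.

Fix $\Gamma$ and an activation $f$ with Lipschitz constant $\ell$. For the rest of this subsection, $W$ admits $\Gamma$, we have $|W|,|b|\le R$, and $m$ is large. Constants in $O(\cdot)$ and the required size of $m$ depend only on the fixed data.

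Put $K=m^{1-\alpha}$. Choose $\theta_j$ with $f(\theta_j)=(j-\frac12)/m$, and define
$$s(u)=\sum_{j=1}^m\min\{1/m,\;K\max(u-\theta_j,0)\}. \tag{5}$$
The $\theta_j$ are at least $1/(\ell m)$ apart, so the *ramps* $[\theta_j,\theta_j+1/(mK)]$ are disjoint when $K>\ell$. Their endpoints are called *corners*. The difference $s-f$ is bounded by $2/m$, and it is $K$-Lipschitz because both functions are nondecreasing. Hence
$$\|s-f\|_\alpha\le 2/m+(4/m)^{1-\alpha}K^\alpha=O\big(m^{-(1-\alpha)^2}\big). \tag{6}$$

Let $T(x)=s(Wx+b)$ and $\tau=K^{-2L}$. By (2), $\tau\le1/m$. We *label* a real number by its nearest corner (the smaller one in a tie) if that corner is within $\tau$. Otherwise we label it by the ramp or flat piece containing it.

A *window* is a segment $x^0,\dots,x^{p+L}$ of a $\tau$-pseudo-orbit, with $1\le p\le L$, together with a mask $E$ selecting some components of $x^0$ that lie within $\tau$ of $0$ or $1$. Put $h^k=Wx^k+b$. Let $A_k$ select the components of $h^k$ labelled by ramps, and let $B_k$ select those labelled by corners. This assigns a pattern to the window.

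**Lemma 3.2** *For each $W$, the biases for which some window has an obstructed pattern lie in $O(m^{2n})$ slabs of width $O(K^{-L})$.*

PROOF. Fix $p$, the labels, $E$, and the endpoint near which each selected component of $x^0$ lies. Suppose the pattern is obstructed, and fix vectors as in (4). Write "const" for quantities determined by these data, $s$ and $W$. They do not depend on $b$. We have
$$x^{k+1}=KA_kh^k+\text{const}+O(K\tau),\qquad B_kh^k=\text{const}+O(\tau),\qquad Ex^0=\text{const}+O(\tau).$$
Using (4), we obtain
$$\begin{aligned}K^{-k-1}q^{k+1}\cdot x^{k+1}&=K^{-k}a^k\cdot h^k+\text{const}+O(\tau)\\&=K^{-k}q^k\cdot x^k+K^{-k}a^k\cdot b+\text{const}+O(\tau).\end{aligned}$$
Sum over $k$. The terms in $x^k$ telescope, $x^{p+L}$ is bounded, and $q^0\cdot x^0=\text{const}+O(\tau)$. Since $\tau\le K^{-p-L}$,
$$\Big(\sum_kK^{-k}a^k\Big)\cdot b=\text{const}+O(K^{-p-L}). \tag{7}$$
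When $K\ge2\Gamma+1$, the first nonzero term dominates the sum, whose norm is therefore at least $K^{-p}/2$. So $b$ lies in a slab of width $O(K^{-L})$.

It remains to count the label sequences. Round $(x^0,b)$ to a grid of mesh $1/m$, which leaves $O(m^{2n})$ possibilities. We have $x^{k+1}=f(Wx^k+b)+O(1/m)$, the function $f$ is Lipschitz, and there are at most $2L$ steps. Thus the grid point determines every $h^k$ up to $O(1/m)$. An interval of that length meets $O(1)$ ramps, so each grid point allows $O(1)$ label sequences. The other data have $O(1)$ possible values. $\square$

The next step follows the usual route from a right inverse of the linearized equation to a tracing orbit (see Palmer, 2000). The masks $B_k$ keep the corrections from moving any net input that lies near a corner.

**Lemma 3.3** *If no window has an obstructed pattern, then $T$ is $\eta$-robust, with a $\delta$ independent of $W$ and $b$.*

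PROOF. Let $(x^t)$ be a $\delta$-pseudo-orbit with $\delta\le\tau$, and let $A_t,B_t$ be its masks. Let $E$ select all components of $x^0$ within $\tau$ of $0$ or $1$. Let $X$ be the Banach space of bounded sequences $(\xi^t)_{t\ge0}$ with $E\xi^0=0$ and $B_tW\xi^t=0$ for all $t$. Define
$$(D\xi)^t=\xi^t-KA_{t-1}W\xi^{t-1},\qquad t\ge1.$$

We first construct a right inverse of $D$. Given $t\ge1$ and $v$, put $r=\max(0,t-L)$ and $p=t-r$. Consider the window $x^r,\dots,x^{t+L}$, with initial mask $E$ if $r=0$ and zero otherwise. Take the solution of (3), set $\xi^{r+k}=K^{k-p}\zeta^k$, and extend by zero. Then $\xi\in X$ and $\sup|\xi|\le\Gamma K^L|v|$. The sequence $D\xi$ equals $v$ at time $t$. It vanishes elsewhere, except for a term $K^{-L}\zeta^0$ at time $r$ when $r>0$.

Each time belongs to at most $2L+1$ of these windows, and each $r>0$ starts just one of them. Summing over $t$ therefore gives a linear operator $Q$ from bounded sequences to $X$ with
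$$\|Q\|\le(2L+1)\Gamma K^L,\qquad \|DQ-\mathrm{Id}\|\le\Gamma K^{-L}\le\tfrac12.$$
So $\tilde Q=Q(DQ)^{-1}$ is a right inverse of $D$, of norm at most $\Lambda=2(2L+1)\Gamma K^L$. Choose $\delta=\min(\tau,\eta)/(4R\Lambda)$.

Let $T'$ be within $\delta$ of $T$, and fix a horizon $N$. Given $e^1,\dots,e^N$ of norm at most $2\delta$, extend them by zero and put $\xi=\tilde Qe$ and $z^t=x^t+\xi^t$. Let $\bar z^t$ be the componentwise projection of $z^t$ onto $I^n$. The assignment
$$e^{t+1}\ \longmapsto\ T'(\bar z^t)-T(\bar z^t)+T(x^t)-x^{t+1}\qquad(0\le t<N) \tag{8}$$
is a continuous self-map of a cube. By Brouwer's theorem it has a fixed point.

At this fixed point $z^0\in I^n$, because $E\xi^0=0$ and $|\xi^0|<\tau$. Net inputs labelled by corners do not move. The others move by less than $\tau$ and so remain in their pieces. Hence $T(z^t)-T(x^t)=KA_tW\xi^t$. If $z^t\in I^n$ and $t<N$, it follows that
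$$z^{t+1}=x^{t+1}+T(z^t)-T(x^t)+e^{t+1}=T'(z^t).$$
By induction, $z^0,\dots,z^N$ is an orbit segment of $T'$ within $\eta$ of the pseudo-orbit. As $N\to\infty$, any limit point of the initial states has an orbit that $\eta$-traces the whole sequence. $\square$

### 3.2 HÖLDER ACTIVATION FUNCTIONS

PROOF OF THEOREM 2.1. Let $Z(f,W)$ be the compact set of $b\in[-R,R]^n$ for which $x\mapsto f(Wx+b)$ is not $\eta$-robust. Call $(f,W)$ *good* if $Z(f,W)$ has a cover by open sets $U_i$ with
$$\sum_i(\operatorname{diam}U_i)^{n-1+\eta}<\eta.$$
Let $V=V(n,R,\eta)$ be the set of $f\in\mathcal M$ such that $(f,W)$ is good for all $|W|\le R$.

*The set $V$ is open in $\mathcal M$.* For a good pair, the biases outside the cover form a compact set on which the network is $\eta$-robust. The same cover therefore works for nearby pairs. Now use compactness of $\{|W|\le R\}$.

*The set $V\cap\mathcal M_{1-}$ is dense in $\mathcal M_{1-}$.* Fix $\alpha$, and choose $L$ by (2). Let $\mathcal M_\alpha$ be the closure of the Lipschitz activations in $\|\cdot\|_\alpha$, which is a complete metric space. Fix $\Gamma$ and a Lipschitz $f$. Within $[-R,R]^n$, each slab of Lemma 3.2 is covered by $O(K^{L(n-1)})$ balls of diameter $K^{-L}$. The total cost of these covers is
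$$O(m^{2n}K^{-L\eta})=O\big(m^{2n-L(1-\alpha)\eta}\big)\longrightarrow0.$$
Thus, by Lemma 3.3, for large $m$ the pair $(s,W)$ is good for every $|W|\le R$ that admits $\Gamma$. Because $\delta$ is uniform, the same holds for all activations within $\delta/2$ of $s$.

By (6), the activations that are good for all these $W$ contain an open dense subset of $\mathcal M_\alpha$. Every $W$ admits some integer $\Gamma$, so Baire's theorem shows that $V\cap\mathcal M_\alpha$ is dense in $\mathcal M_\alpha$. Since $V$ is open, its Lipschitz members are dense there too. This holds for each $\alpha$, and the balls of the individual norms form a base for the topology of $\mathcal M_{1-}$. Density follows.

Now intersect the sets $V(n,j,1/j)$ over $n\ge1$ and $j\ge2$. Intersect also with the sets $\{f:f(u)<f(v)\}$ for rational $u<v$. These are open, and they are dense because one can mix in a small multiple of the logistic function. The result is a residual set of sigmoids.

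Take $\sigma$ in this set and any $W$. The sets $Z_j$ corresponding to $R=j$ and $\eta=1/j$ increase with $j$, and their union is the exceptional set. If $d>n-1$, then for all large $j$ the cover of $Z_j$ has $\sum(\operatorname{diam}U_i)^d<1/j$. So every $Z_j$ has $d$-dimensional Hausdorff measure zero. Finally, the exceptional pairs $(W,b)$ form an $F_\sigma$ set, and Fubini's theorem gives the statement about architectures. $\square$

The bound $n-1$ cannot be lowered for any sigmoid. To see this, let $p(b)$ be the least fixed point of $x\mapsto\sigma(wx+b)$, where $w>0$. As the increasing limit of the orbit of $0$, it is nondecreasing and left continuous in $b$. If it were continuous, it would take every value in $(0,1)$, and $\sigma^{-1}(x)-wx$ would be increasing. This fails for large $w$, so $p$ jumps at some $b_*$. The orbits of $0$ for biases just above $b_*$ are pseudo-orbits for $b_*$ that cross the jump, whereas true orbits starting near $0$ never exceed $p(b_*)$. Adding $n-1$ unconnected cells gives a hyperplane of nonobservable biases.

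### 3.3 LIPSCHITZ ACTIVATION FUNCTIONS

The obstruction uses two contractions with overlapping images, as in the blenders of Bonatti and Díaz (1996). We replace their hyperbolic estimates by an induction over words in binary order, which needs a Lipschitz bound in only one variable. In this subsection time is a subscript on scalar sequences.

Define
$$g(d)=\begin{cases}-50+30(d+50),& d\in[-51,-49],\\ -10|d+30|,& d\in[-31,-29],\\ -10,& d\in[-32,-31]\cup[-29,-1],\\ 10d,& d\in[-1,1],\\ 10,& d\in[1,13].\end{cases}$$

**Lemma 3.4** *Let $\Phi(u,c,d)=(F(u),G(u,c),H(c,d))$ be a continuous self-map of a cube containing $[-100,100]^3$, with $G$ and $H$ nondecreasing in $c$. Suppose that for $w=\pm1$, $|u-w|\le\frac12$, $|c|\le2$ and $d$ in the domain of $g$, the quantities*
$$|F(u)-10(u-w)|,\qquad |G(u,c)-0.8c-0.2w|,\qquad |H(c,d)-g(d)-c|$$
*are at most $0.01$, and $G(u,\cdot)$ is $0.9$-Lipschitz on $[-2,2]$. Then $\Phi$ is not observable.*

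PROOF. The variable $u$ spells a word, $c$ forms a weighted sum of its letters, and $d$ tests that sum. Say that $u$ *reads* $w$ if $|u-w|\le\frac12$. The hypotheses and the intermediate value theorem give three facts.

(a) Each point of $[-\frac32,\frac32]$ has an $F$-preimage reading either prescribed letter $w$. Any such preimage is within $0.16$ of $w$.

(b) While $u$ reads letters, $c$ stays in $[-2,2]$ if it starts there. After $k\ge10$ consecutive letters $w$, we have $|c-w|\le3(0.8)^k+0.05<0.4$. After one further letter $-w$, the sign of $c$ is still that of $w$.

(c) For $|c|\le2$, the map $H(c,\cdot)$ sends $[-32,13]$ into $[-13,13]$, sends $[-13,-\frac12]$ into itself, and sends $[5,13]$ into $[7,13]$. The image of $[-51,-49]$ contains $[-51,-28]$.

Suppose every $\delta$-pseudo-orbit is $\frac14$-traced by an orbit. Choose $N>10$ with $4(0.9)^{N-10}\le\delta$. Extend each word $w_0\cdots w_{N-1}$ by $w_t=1$ for $t\ge N$. Call the word *accepted* if there is an orbit such that
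$$u_t\text{ reads }w_t\text{ for all }t,\qquad |c_0|\le2,\qquad |d_N+30|\le2,\qquad d_t\ge5\text{ for some }t>N.$$

The word $+^N$ is accepted. Take $u_t$ to be a fixed point of $F$ in $[\frac12,\frac32]$, put $c_0=0$ and $d_N=-30$, and choose the earlier $d_t$ in $[-51,-49]$ by (c). Then $d_{N+1}>0.59$ and $d_{N+2}>5$. The word $-^N$ is not accepted, since it forces $d_{N+1}<-\frac12$.

We claim that if $w'=(-)^k(+)v$ is accepted, then so is $w=(+)^k(-)v$. Passing from $w'$ to $w$ subtracts one in binary, with the least significant digit first. The claim therefore leads from $+^N$ to $-^N$, which is a contradiction.

Let $(u'_t,c'_t,d'_t)$ be an orbit accepting $w'$. Put $u_t=u'_t$ for $t>k$, and use (a) to choose $u_k,\dots,u_0$ so that $(u_t)$ is an $F$-orbit reading $w$. Then $|u_t-w_t|\le0.16$ for all $t$.

Start from $c_0=0$ and iterate $G$ up to time $N$. If $k\ge10$, then $c_{k+1}>0>c'_{k+1}$ by (b), and monotonicity gives $c_N\ge c'_N$. If $k<10$, contraction gives $|c_N-c'_N|\le\delta$. In either case, replace $c_N$ by $\max(c_N,c'_N)$ and continue iterating. This introduces one error of size at most $\delta$, and ensures that $c_t\ge c'_t$ for $t\ge N$.

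By (c), there is $M>N$ with $d'_M\ge7$, and $d'_t>-\frac12$ for $N<t\le M$. Set $d_M=d'_M$ and work backwards. If $t>N$ and $d_{t+1}\in[-1,d'_{t+1}]$, then
$$H(c_t,-1)<-1\le d_{t+1}\le H(c'_t,d'_t)\le H(c_t,d'_t).$$
So $d_{t+1}=H(c_t,d_t)$ for some $d_t\in[-1,d'_t]$. At $t=N$ the same argument, with left endpoint $-32$, gives $d_N\in[-32,-28]$. Since $H(c_N,d_N)\ge-1$, in fact $|d_N+30|\le1$. Choose the earlier $d_t$ in $[-51,-49]$, and iterate $H$ after time $M$.

The sequence $(u_t,c_t,d_t)$ is a $\delta$-pseudo-orbit, and any orbit that $\frac14$-traces it accepts $w$. This proves the claim. $\square$

PROOF OF THEOREM 2.2. Let $\ell>0$ be the least Lipschitz constant of $\sigma$ on the given interval $J$. Choose $a\in J$ with $\sigma'(a)>0.99\ell$. (A point of nearly maximal slope is used in a similar way in arXiv:2612.30242.) Put
$$\rho(y)=\frac{\sigma(a+\kappa y)-\sigma(a)}{\kappa\sigma'(a)}.$$
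This function is nondecreasing. As $\kappa\downarrow0$ it tends to the identity uniformly on $[-100,100]$, and its Lipschitz constant there is eventually below $1/0.99$.

Measure the output $x$ of a cell by the coordinate $(x-\sigma(a))/(\kappa\sigma'(a))$. Then net input $a+\kappa y$ produces output $\rho(y)$. Since $0<\sigma(a)<1$, the state interval contains $[-100,100]$ for small $\kappa$.

Affine combinations of functions $\sigma(\lambda u+\beta)$ are uniformly dense on compact sets (Cybenko, 1989). Choose such combinations $F_0(u)$ and $\psi(u)$ approximating $10(u-w)$ and $0.2w$ on the two intervals $|u-w|\le\frac12$. Choose another, $g_0(d)$, approximating $g$.

Take three cells $u,c,d$ and a second layer that feeds back to them. Each cell of the second layer reads just one of the three. This layer computes the terms of $F_0,\psi,g_0$ and the value $\rho(c)$. We can wire it so that two steps of the network act on $(u,c,d)$ by
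$$\Phi(u,c,d)=\Big(\rho(F_0(u)),\ \rho\big(0.8\rho(c)+\psi(u)\big),\ \rho\big(g_0(d)+\rho(c)\big)\Big).$$
With accurate approximations and small $\kappa$, the hypotheses of Lemma 3.4 hold with strict inequalities, since $0.8/0.99^2<0.9$. Small changes in the existing weights and in the biases preserve these inequalities, the triangular form and the monotonicity in $c$.

A pseudo-orbit of $\Phi$ lifts to a pseudo-orbit of the network by making its errors in the three cells at even times. A tracing orbit of the network projects to a tracing orbit of $\Phi$. So none of these networks is observable.

The statement for $C^1$ activations follows from three known results.

1. Some closed manifold $Y$ carries a nonempty $C^1$-open set $\mathcal U$ of diffeomorphisms without shadowing (Bonatti, Díaz and Turcat, 2000). By compactness, one-sided and two-sided shadowing are equivalent here.
2. For bounded nonconstant $C^1$ functions $\sigma$, the maps $z\mapsto C_1\sigma(C_2z+b)$ are $C^1$-dense on compact sets (Hornik, 1991).
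3. Suppose a $C^1$ map restricts to a diffeomorphism of a compact submanifold and contracts the normal directions, more strongly than any tangent direction. Such a *normally attracting* manifold persists, with $C^1$-close dynamics, under $C^1$-small perturbations (Hirsch, Pugh and Shub, 1977; Berger, 2010, for noninvertible maps).

Embed $Y$ in a Euclidean space with tubular projection $\pi$, and take $\varphi\in\mathcal U$. Then $Y$ is normally attracting for $\varphi\circ\pi$. By results 2 and 3, some map $\Psi=C_1\circ j$, with $j(z)=\sigma(C_2z+b)$, has a normally attracting manifold $Y_1$ whose dynamics is $C^1$-conjugate to a member of $\mathcal U$.

For $W=C_2C_1$ we have $T\circ j=j\circ\Psi$ and $T^t=j\circ\Psi^{t-1}\circ C_1$. Hence $j(Y_1)$ is normally attracting for $T$, with the same dynamics. By result 3, every nearby fully connected network has a normally attracting manifold $Y'\subset I^n$ on which it lacks shadowing.

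Finally, an orbit starting within $\epsilon$ of $Y'$ projects to a sequence in $Y'$ with errors $O(\nu^t\epsilon)$, where $\nu<1$. The inverse iterates on $Y'$ have Lipschitz constants $O(\lambda^t)$ with $\lambda\nu<1$. Pulling back the errors and summing the geometric series gives an orbit in $Y'$ within $O(\epsilon)$ of the original. Observability of the network would therefore imply shadowing on $Y'$. $\square$

## 4 HIGHER-ORDER NETWORKS

For a nonlinear net input there is no finite list of linear systems (3). In the uniform topology, however, we may fix $m$ and let $K$ grow. General position over one step then suffices, as in Pilyugin and Plamenevskaya (1999), and Sard's theorem supplies it for almost every bias.

PROOF OF THEOREM 2.3. Fix $n,R,\eta$. Let $\mathcal P$ be the closure in $C^{n+1}([-1,2]^n)$ of the smooth maps with $C^{n+2}$ norm at most $R$. It is compact. Let $V'(n,R,\eta)$ consist of the activations such that, for each $P\in\mathcal P$, the set of $b\in[-R,R]^n$ for which the network is not $\eta$-robust has measure less than $\eta$.

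As in section 3.2, $V'$ is open. It suffices to prove that it is dense. Indeed, for $\sigma\in\bigcap V'(n,j,1/j)$ and a fixed smooth $P$, the exceptional sets increase with $j$ and eventually have measure below $1/j$, so they are null. Strict monotonicity is residual as before.

Fix a Lipschitz activation, an integer $m$, and thresholds $\theta_j$ as in (5). Call $0,1/m,\dots,1$ the *levels*. Say that $(P,b)$ is *regular* if the following holds for all $x\in I^n$ and all index sets $S,S'$:

> If $x_i$ is a level for each $i\notin S$, and $P_i(x)+b_i$ is a threshold for each $i\in S'$, then the block of $DP(x)$ with rows $S'$ and columns $S$ is surjective.

Regularity is an open condition. For each $P$ it holds for almost every $b$, by Sard's theorem on finitely many coordinate planes. Compactness of $\mathcal P$ now gives a compact set $\mathcal K$ of regular pairs whose section at every $P$ omits measure less than $\eta$ from $[-R,R]^n$.

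By compactness again, there is $r>0$ with the following property for all pairs in $\mathcal K$. If the conditions on $x_i$ and $P_i(x)+b_i$ hold merely to within $r$, then the block has a right inverse of norm at most $1/r$.

Take the staircase $s$ with any slope $K>\max(\ell,8/r)$. We show that $T=s(P+b)$ is $\eta$-robust for every pair in $\mathcal K$. This proves density, since $s$ is within $2/m$ of the given activation.

Let $(x^t)$ be a $\delta$-pseudo-orbit, with $\delta\le r/2$, and put $h^t=P(x^t)+b$. Let $S_t$ index the components of $x^t$ farther than $r$ from all levels. Let $S'_t$ index the components of $h^t$ within $r$ of a threshold. If $i\in S_{t+1}$, then $h^t_i$ lies on a ramp, farther than $r/(2K)$ from its ends, and so $i\in S'_t$. If $i\notin S'_t$, then $s$ is constant within $r/2$ of $h^t_i$.

Consequently, for small $\xi^t$ and small $y^{t+1}$ supported on $S_{t+1}$, the equations
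$$P_i(x^t+\xi^t)-P_i(x^t)=y^{t+1}_i/K\qquad(i\in S'_t) \tag{9}$$
imply $T(x^t+\xi^t)-T(x^t)=y^{t+1}$.

Fix $T'$ within $\delta$ of $T$ and a horizon $N$. Take as unknowns vectors $y^t$ supported on $S_t$ with $|y^t|\le\epsilon$, and vectors $e^t$ with $|e^t|\le2\delta$. Here $0\le t\le N$ and $y^N=e^0=0$. Put $\xi^t=y^t+e^t$ and $z^t=x^t+\xi^t$. On the rows $S'_t$, equation (9) reads
$$DP(x^t)y^t=y^{t+1}/K+O\big(\delta+(\epsilon+\delta)^2\big),$$
with a remainder continuous in the unknowns.

Update $y^t$ by applying the right inverse to the right side, and update $e^t$ by (8). Since $1/(rK)<1/8$, this is a self-map of the set of unknowns when $\epsilon$ is small and $\delta$ is much smaller. These choices are independent of $N$ and of the pseudo-orbit.

At a Brouwer fixed point, (9) holds. Also $z^0\in I^n$, since $0$ and $1$ are levels and $\epsilon<r$. The induction in Lemma 3.3 gives $z^{t+1}=T'(z^t)$ for $t<N$. Taking $\epsilon+2\delta\le\eta$ and letting $N\to\infty$ finishes the proof. $\square$

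## 5 CONCLUSION AND OPEN PROBLEMS

The principle that almost every network of every architecture is observable fails for the logistic function, the hyperbolic tangent, the saturated linear map and all other Lipschitz activations. It holds for a generic sigmoid that is Hölder of every exponent below 1. For a generic continuous sigmoid it does not even depend on the net input being linear.

The results also give a precise sense in which observability requires no tradeoff. Any network with a Lipschitz activation becomes robustly observable after an arbitrarily small change of its activation and biases, with the same cells and weights. One change can serve all rational networks at once. Take $\sigma$ from Theorem 2.1, draw $\beta_1,\beta_2,\dots$ independently and uniformly from a short interval, and give cell $i$ the activation $\sigma(\cdot+\beta_i)$. There are only countably many networks with rational weights and biases, so with probability one *all* of them are robustly observable.

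Several questions remain. Our sigmoids come from a category argument, which gives no useful bound on the precision needed for a prescribed tracing accuracy. Moduli of continuity such as $t\log(1/t)$ fall between Theorems 2.1 and 2.2. We do not know whether every Lipschitz activation has a positive-measure set of nonobservable fully connected networks, or whether Theorem 2.3 holds in $\mathcal M_{1-}$. Finally, in continuous time a non-Lipschitz activation can destroy uniqueness of solutions, so the corresponding question needs a different formulation.
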